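# Sharp oracle bounds for approximating integer knapsack problems with profit functions of the same value range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer knapsack problems with $n$ non-decreasing profit functions of the same value range are considered, where each function is accessible only through calls for its values and its pseudo-inverse. For profit maximization with a fixed relative error $\varepsilon$, it is proved that $(c+o(1))\,n\ln n$ calls are necessary and sufficient. The constant $c=c(\varepsilon)$ is found explicitly, both for deterministic and for randomized algorithms. Randomization saves a factor that tends to four as $\varepsilon\to0$. The $n\ln n$ lower bounds hold even if every function consists of at most two convex pieces with an unknown break point. Analogous bounds are obtained for resource minimization, with an additional term of order $n\log\log d_{\max}$, where $d_{\max}$ bounds the variables. This term is shown to be unavoidable.

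**Keywords** Knapsack problem · Resource allocation · Oracle complexity · Lower bounds · Randomized algorithms

**Mathematics Subject Classification** 90C27 · 68Q17 · 68W25

## 1 Introduction

The profit functions of a non-linear knapsack problem are often given by subroutines rather than by formulas. The number of calls to these subroutines then bounds the running time of any solution method from below. It can also be the main cost in practice, see ten Eikelder and van Amerongen (2021).

Let $[a,b]$ stand for the set of integers from $a$ to $b$. For $j\in[1,n]$, let $f_j$ be a non-decreasing function on $[0,d_j]$ with $f_j(0)=0$ and $f_j(d_j)=1$, and put $d_{\max}=\max_j d_j$. Given an integer $B$ with $0<B<\sum_j d_j$ and a real number $C$ with $0<C\le n$, Gurevsky et al. (2023) study the following problems.

**Problem K1:**
$$\max_x \sum_{j} f_j(x_j),\ \text{ subject to }\ \sum_{j}x_j\le B,\quad x_j\in[0,d_j],\ j\in[1,n].$$

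**Problem K2:**
$$\min_x \sum_{j} x_j,\ \text{ subject to }\ \sum_{j}f_j(x_j)\ge C,\quad x_j\in[0,d_j],\ j\in[1,n].$$

Their algorithms use two constant-time operations: computing a value $f_j(x)$, and computing the minimum pseudo-inverse $f_j^{(-1)}(A)=\min\{x\mid f_j(x)\ge A\}$. They solve both problems in $O(n)$ time if the functions are convex. For arbitrary non-decreasing functions, they give fully polynomial-time approximation schemes (FPTASes) with running times $O(n^3\log n+n^3/\varepsilon^2)$ for K1 and $O(n^3\log(nd_{\max})+n^3/\varepsilon^2)$ for K2. This raises two questions. Can linear time be retained beyond convexity if an approximate solution suffices? Is the dependence on $d_{\max}$, which appears for K2 only, necessary?

We refer to each of the two operations as a *call* and assume that an algorithm has no other access to the functions. The *relative error* of a feasible solution with value $Z'$ is $|Z'-Z|/Z$, where $Z$ is the optimal value. A deterministic *$\varepsilon$-approximation algorithm* always returns a feasible solution with relative error at most $\varepsilon$. A randomized one does so with probability at least $2/3$ on every instance. Calls are counted in the worst case, and running times assume unit-cost arithmetic. Throughout, $0<\varepsilon<1$ for K1 and $\varepsilon>0$ for K2.

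Put $\varphi(w)=1-e^{-w}$ for K1 and $\varphi(w)=e^w-1$ for K2, and define
$$c_{\rm det}(\varepsilon)=\frac1{\varphi^{-1}(\varepsilon)},\qquad c_{\rm rand}(\varepsilon)=\max_{w>0}\ \frac1w\Big(1-\frac{\varepsilon}{\varphi(w)}\Big).$$
Both constants are positive. Our main result is that, for fixed $\varepsilon$ and $n\to\infty$, the optimal number of calls is
$$(c_{\rm det}(\varepsilon)+o(1))\,n\ln n\qquad\text{and}\qquad(c_{\rm rand}(\varepsilon)+o(1))\,n\ln n$$
for deterministic and randomized algorithms, respectively. This holds for K1 in general, and for K2 if $\log\log d_{\max}=o(\log n)$.

For example, for K1 and $\varepsilon=0.1$ the two constants are about $9.49$ and $2.25$. Since $|1/\varphi(w)-1/w|\le1$, the constant $c_{\rm rand}(\varepsilon)$ lies between $(1-\varepsilon)^2/(4\varepsilon)$ and $(1+\varepsilon)^2/(4\varepsilon)$ for $\varepsilon<1$. Hence $c_{\rm det}/c_{\rm rand}\to4$ as $\varepsilon\to0$.

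Earlier lower bounds for these problems mainly concern exact solutions. For concave functions, K1 is the classical resource allocation problem, for which Frederickson and Johnson (1982) gave matching bounds in the comparison model. For arbitrary non-decreasing functions, Nisan and Segal (2006) showed that exact optimization needs exponentially more communication than approximation. On the algorithmic side, geometric rounding of monotone functions is standard, see Halman et al. (2014). It reduces K1 and K2 to multiple-choice knapsack problems, for which approximation schemes were given by Lawler (1979) and Bringmann et al. (2026), among others. Our deterministic upper bound is an application of this technique. We are not aware of an earlier superlinear lower bound for approximating K1 or K2 with fixed $\varepsilon$.

The closest work in method is that of Amanatidis et al. (2026) on one-sided matching with known rankings and value queries. They determine the randomized trade-off between queries and approximation ratio up to constant factors in the ratio. Their lower bound hides a high value of each agent at a random scale, and their mechanism shifts a geometric sequence of thresholds independently for each agent. Both devices appear below. To obtain exact constants, we optimize the width of the hidden improvement in the lower bound, and we follow the shifted grid by an adaptive refinement step in the algorithm.

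Section 2 contains the $n\ln n$ lower bounds. Matching algorithms are given in Sects. 3.1 and 3.2, and the dependence of K2 on $d_{\max}$ is settled in Sect. 3.3. Section 4 lists the results and some open questions.

## 2 Profit functions with two convex pieces

In this section, the lower bounds for K1 and K2 are derived from one family of instances.

### 2.1 Instances

Let $w>0$ be bounded from above by a constant. Put
$$\beta=e^w,\quad \ell=\lceil\ln n\rceil,\quad N=\lceil1/w\rceil,\quad d=n\ell N,\quad I=[\ell^2N+1,\,nN],\quad H=\sum_{a\in I}\frac1a.$$
Then $\ln\frac{n}{2\ell^2}\le H\le\ln n$, so $H=(1-o(1))\ln n$. Every element of $I$ is at most $d/\ell$. We assume that $n$ is large, and in particular that $\beta\le\ell$.

An instance is specified by numbers $a_j\in I\cup\{0\}$, $j\in[1,n]$. Set $d_j=d$, $B=d$, $C=\beta$ and
$$f_j(x)=\begin{cases}x/d,& x<a_j,\\ \max\{x,\beta a_j\}/d,& x\ge a_j.\end{cases}$$
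The function $f_j$ is non-decreasing, has the range from 0 to 1, and is convex on each of its two pieces. It is linear if $a_j=0$.

Define the *position* of a call as $y=x$ for $f_j(x)$ and as $y=Ad$ for $f_j^{(-1)}(A)$. Its *window* is $W=\{a\in I\mid a\le y\le\beta a\}$. If $a_j\notin W$, then the answer is the same as for the linear function. The largest element of a window is at most $\beta$ times its smallest element. Therefore,
$$\sum_{a\in W}\frac1a\le\frac1{\ell^2N}+\ln\beta\le(1+\ell^{-2})\,w.\tag{1}$$

Index $j$ is *discovered* if $a_j$ belongs to the window of some call concerning $f_j$. Let $X=\sum_j a_j$, and let $Y$ be the sum of $a_j$ over the discovered indices. At the price of $n$ additional calls, we assume that the algorithm finishes by evaluating $f_j(x_j)$, $j\in[1,n]$, for its output $x$.

**Lemma 1** *If $X\ge(1-o(1))d$, then a feasible output has relative error at least $\varphi(w)\,(1-Y/d-o(1))$. The estimate is uniform over bounded $w$.*

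**Proof** Since $a_j\le d/\ell$, there is a set $J$ of indices with $a_j>0$ such that $X'=\sum_{j\in J}a_j$ satisfies $(1-o(1))d\le X'\le d$. We have $|J|\le d/(\ell^2N)<n$, so we can fix an index $i\notin J$. If $j$ is not discovered, then $f_j(x_j)=x_j/d$. Hence the output satisfies
$$d\sum_j f_j(x_j)\le\sum_j x_j+(\beta-1)Y.\tag{2}$$

Consider K1. Assigning $a_j$ to each $j\in J$ and $d-X'$ to $i$ shows that $dZ\ge d+(\beta-1)X'$. Furthermore, $Z\le\beta$ because $f_j(x)\le\beta x/d$. By (2), the output has profit at most $1+(\beta-1)Y/d$. Its relative error is thus at least $(1-1/\beta)(X'-Y)/d$, as required.

Consider K2. Assigning $a_j$ to each $j\in J$ and $\lceil\beta(d-X')\rceil\le d$ to $i$ gives a feasible solution. Hence
$$Z\le\beta d-(\beta-1)X'+1=(1+o(1))d.$$
By (2), a feasible output has cost at least $\beta d-(\beta-1)Y$, which exceeds $Z$ by at least $(\beta-1)(X'-Y)-1$. It remains to note that $1\le wN\le(\beta-1)d/(n\ell)$. □

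### 2.2 Deterministic algorithms

**Theorem 1** *Fix $\varepsilon$ and $0<q<c_{\rm det}(\varepsilon)$. For all large $n$, every deterministic $\varepsilon$-approximation algorithm for* K1 *or* K2 *makes more than $qn\ln n$ calls on some instance of Sect. 2.1 with $d=O(n\log n)$.*

**Proof** Choose $w$ such that $\varphi(w)>\varepsilon$ and $qw<1$. Run the algorithm on the instance with all $a_j=0$, and suppose that it makes at most $qn\ln n+n$ calls, including the final evaluations.

By (1), covering $I$ takes at least $H/((1+\ell^{-2})w)$ windows. Hence there are at most $(qw+o(1))n$ indices $j$ for which the windows of the calls concerning $f_j$ cover $I$. For every other $j$, re-set $a_j$ to an uncovered element of $I$.

All answers remain the same, and so does the output. For the new instance, $Y=0$ and $X\ge(1-qw-o(1))\,n\ell^2N\ge d$. By Lemma 1, the output is infeasible or has relative error at least $(1-o(1))\varphi(w)>\varepsilon$. □

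### 2.3 Randomized algorithms

**Theorem 2** *Fix $\varepsilon$ and $0<q<c_{\rm rand}(\varepsilon)$. For all large $n$, every randomized $\varepsilon$-approximation algorithm for* K1 *or* K2 *makes more than $qn\ln n$ calls on some instance of Sect. 2.1 with $d=O(n\log n)$.*

**Proof** Let $w$ attain the maximum in the definition of $c_{\rm rand}(\varepsilon)$. Then $qw<1$ and $(1-qw)\varphi(w)>\varepsilon$. Choose the numbers $a_j$ independently, with
$$\Pr(a_j=a)=\frac{d}{nHa^2},\qquad a\in I,$$
and with $a_j=0$ otherwise. This is possible because the displayed probabilities sum to at most $d/(nH\ell^2N)=1/(\ell H)$.

We have $\mathbb E X=d$ and ${\rm Var}\,X\le(d/\ell)\,\mathbb EX=d^2/\ell$. By Chebyshev's inequality, $X\ge(1-o(1))d$ with probability $1-o(1)$.

Consider an algorithm with at most $Q=qn\ln n+n$ calls, including the final evaluations, and fix its random bits. Let the *history* record, for each call, whether it discovers its index $j$ and, if so, the number $a_j$. The history determines all answers so far and hence the next call.

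Let $D_i$ be the increase of $Y$ at the $i$-th call. If this call concerns a discovered index, then $D_i=0$. Otherwise, given the history, $a_j$ has its original distribution conditioned on avoiding the earlier windows for $f_j$. This condition includes the event $a_j=0$, so it has probability at least $1-1/(\ell H)$. By (1),
$$\mathbb E(D_i\mid\text{history})\le\mu:=\frac{d}{nH}\cdot\frac{(1+\ell^{-2})\,w}{1-1/(\ell H)},\qquad\text{and}\qquad Q\mu=(qw+o(1))\,d.$$

The differences $D_i-\mathbb E(D_i\mid\text{history})$ have mean zero and are uncorrelated. The variance of their sum is at most $\sum_i\mathbb ED_i^2\le(d/\ell)Q\mu=O(d^2/\ell)$. Therefore, $Y\le(qw+o(1))d$ with probability $1-o(1)$.

By Lemma 1, with probability $1-o(1)$ the output is infeasible or has relative error at least
$$\varphi(w)\,(1-qw-o(1))>\varepsilon.\tag{3}$$
This holds for every choice of the random bits. By averaging, the success probability on some instance is $o(1)$. □

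**Corollary 1** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $0<\varepsilon\le1/8$, every randomized $\varepsilon$-approximation algorithm for* K1 *or* K2 *makes more than $n\ln n/(8\varepsilon)$ calls in the worst case.*

**Proof** Repeat the last proof with $w=4\varepsilon$ and $q=1/(8\varepsilon)$. Since $w\le1/2$ and $qw=1/2$, all $o(1)$ terms are uniform in $\varepsilon$. Relation (3) holds because $\varphi(w)\ge w-w^2/2\ge3\varepsilon$. □

## 3 Arbitrary non-decreasing profit functions

We now show that the constants of Sect. 2 are attained for all non-decreasing functions. It is convenient to use the contribution $s_j$ of index $j$ to the objective as a real variable. For $s\ge0$, define:

- for K1, $h_j(s)=f_j^{(-1)}(s)$ if $s\le1$, and $h_j(s)=+\infty$ otherwise;
- for K2, $h_j(s)=f_j(\min\{\lfloor s\rfloor,d_j\})$.

Each $h_j$ is non-decreasing, satisfies $h_j(0)=0$, and is evaluated with at most one call. The problems become
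$$\text{K1: }\ \max\Big\{\sum_j s_j\ \Big|\ \sum_jh_j(s_j)\le B\Big\},\qquad\text{K2: }\ \min\Big\{\sum_j s_j\ \Big|\ \sum_jh_j(s_j)\ge C\Big\},$$
with the same optimal value $Z$. A vector $s$ is called *known* if each $s_j$ is zero or a point at which $h_j$ has been evaluated. By the next lemma, it suffices to ensure that a good known vector exists.

**Lemma 2** *For $0<\gamma<1$, one can find, with no further calls, a feasible solution whose value is at least $(1-\gamma)\sum_js_j$ for* K1 *and at most $(1+\gamma)\sum_js_j$ for* K2*, for every known feasible vector $s$. The time is polynomial in $n$, $1/\gamma$, $\log d_{\max}$ and the number of calls made.*

**Proof** Each evaluation of $h_j$ with a finite result certifies an inequality $f_j(x)\ge A$. Let $\hat f_j$ be the smallest non-decreasing function with $\hat f_j(0)=0$ and $\hat f_j(d_j)=1$ that satisfies these inequalities. It is an explicit step function, and $\hat f_j\le f_j$. Every known feasible vector yields a solution of at least the same quality for the instance with the functions $\hat f_j$. Apply the FPTAS of Gurevsky et al. (2023) to this instance. □

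### 3.1 Deterministic algorithm

**Lemma 3** *Let numbers $0<S\le Z\le T$, $t>0$ and $\gamma>0$ be given. Then $n\lceil t^{-1}\ln(1+nT/(\gamma S))\rceil$ calls suffice to obtain a known feasible vector with relative error at most $(1+\gamma)\varphi(t)$.*

**Proof** Put $c=\gamma S/n$ and $p_k=c(e^{kt}-1)$. Evaluate every $h_j$ at $p_1,p_2,\dots$ until $p_k\ge T$. Round the coordinates of an optimal vector $s$ to the points $p_k$, $k\ge0$, downwards for K1 and upwards for K2. This preserves feasibility. Since $p_{k+1}+c=e^t(p_k+c)$, coordinate $j$ changes by at most $\varphi(t)(s_j+c)$. The total change is at most $\varphi(t)(Z+\gamma S)$. □

Below, the *initial search* means $O(n)$ calls for K1 and $O(n+n\log\log d_{\max})$ calls for K2.

**Lemma 4** *Unless $Z=0$, the initial search finds $S>0$ with $S\le Z\le2nS$. With $O(n\sqrt{\ln n})$ further calls, one can find bounds $S\le Z\le T$ with $T/S=4e^{\sqrt{\ln n}}$.*

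**Proof** For K1, take $S=\max_jf_j(\min\{B,d_j\})$. If $S=0$, then $Z=0$ and the zero solution is optimal.

For K2, use bisection over $i\in[0,\lceil\log_2d_{\max}\rceil]$ to find the smallest $\tau=2^i$ with $\sum_jh_j(\tau)\ge C$. Then $\tau/2\le Z\le n\tau$, and we take $S=\tau/2$.

Next, apply Lemma 3 with $T=2nS$, $t=\sqrt{\ln n}$ and $\gamma=e^{-t}/2$. It uses $O(n\sqrt{\ln n})$ calls and gives a known feasible vector with value at least $e^{-t}Z/2$ for K1 and at most $2e^tZ$ for K2. Lemma 2 with accuracy $1/2$ yields a solution whose value is within a factor $4e^t$ of $Z$. This value is computed with at most $n$ calls. □

**Theorem 3** *The problems* K1 *and* K2 *have deterministic polynomial-time $\varepsilon$-approximation algorithms which, after the initial search, make*

*(a) at most $(q+o(1))\,n\ln n$ calls, for any fixed $\varepsilon$ and $q>c_{\rm det}(\varepsilon)$;*

*(b) $O(n\log n/\varepsilon)$ calls, uniformly for $n\ge2$ and $0<\varepsilon<1$.*

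*Moreover, for fixed $\varepsilon$, the problem* K1 *has a deterministic $\varepsilon$-approximation algorithm with running time $O(n\log n)$.*

**Proof** For (a), put $t=1/q$, so that $\varphi(t)<\varepsilon$. Use the second pair of bounds of Lemma 4, and apply Lemmas 3 and 2 with a sufficiently small constant $\gamma$.

For (b), use the first pair of bounds and Lemma 3 with $\gamma=1$ and $t=\varepsilon/8$. The error is at most $\varepsilon/2$. Then apply Lemma 2 with accuracy $\varepsilon/4$.

For K1 and fixed $\varepsilon$, choosing the best known vector in (b) is a multiple-choice knapsack problem with $O(n\log n)$ items. The procedure in the Appendix approximates it to any fixed accuracy in linear time. □

### 3.2 Randomized algorithm

The algorithm evaluates the functions on a coarse, randomly shifted grid, and refines the grid only around the most efficient points of each level. The analysis rests on an exchange argument. If a coordinate of an optimal solution is not refined, then many refined points are available to replace it.

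Fix $q>c_{\rm rand}(\varepsilon)$ and put $t=1/q$. By the definition of $c_{\rm rand}$, we have $(1-w/t)\varphi(w)<\varepsilon$ for all $w>0$. Hence
$$\psi:=\max_{0\le w\le t}\,(1-w/t)\,\varphi(w)<\varepsilon.\tag{4}$$
Let $S$ and $T$ be the second pair of bounds of Lemma 4. Define
$$m=\lceil(\ln n)^{1/4}\rceil,\quad\eta=\frac tm,\quad\theta=e^{-mt},\quad\bar k=\Big\lceil\frac{\ln n}t\Big\rceil,\quad b_k=\frac{\theta S}n\,e^{kt}.$$

**Algorithm REFINE.**

1. Evaluate every $h_j$ at $b_0$ and at the points $\theta Se^{i\eta}$, $i=0,1,\dots$, until such a point reaches $T$.
2. Draw independent numbers $\xi_j$ uniformly from $0\le\xi<t$. Evaluate $h_j$ at $y_{jk}=b_ke^{\xi_j}$ for $k\in[-m-2,\bar k]$.
3. For each level $k\in[-1,\bar k]$, give the pair $(j,k)$ the *score*
$$\sigma_{jk}=\frac{y_{jk}}{h_j(y_{jk})}\ \text{ for K1},\qquad\sigma_{jk}=\frac{h_j(y_{jk})-h_j(y_{j,k-m-1})}{y_{jk}}\ \text{ for K2}.$$
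*Select* the $n_k=\min\{n,\lceil T/(\theta^2b_k)\rceil\}$ pairs of level $k$ with the largest scores. For each selected pair, evaluate $h_j$ at $y_{jk}e^{i\eta}$, $i\in[-m,m]$.
4. Apply Lemma 2 with $\gamma=1/m$.

In K1, the score is zero if $h_j(y_{jk})=+\infty$. It is always finite because $h_j(y)\ge1$ for $y>0$.

**Theorem 4** *Fix $\varepsilon$ and $q>c_{\rm rand}(\varepsilon)$. After the initial search, algorithm* REFINE *makes at most $qn\ln n+O(n(\ln n)^{3/4})$ calls. It runs in polynomial time and returns a feasible solution of* K1 *or* K2*, whose relative error is at most $\varepsilon$ with probability $1-o(1)$.*

**Proof** *Number of calls.* We have $\ln(T/(\theta^3S))=O(\sqrt{\ln n})$. Step 1 therefore makes $O(nm\sqrt{\ln n})$ calls, and Step 2 makes $qn\ln n+O(nm)$ calls. Since
$$n_k\le1+n\min\{1,\;Te^{-kt}/(\theta^3S)\},$$
we have $\sum_kn_k=O(n\sqrt{\ln n})$. Thus Step 3 also makes $O(nm\sqrt{\ln n})$ calls.

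It remains to show that, with probability $1-o(1)$, some known feasible vector has relative error at most $\psi+o(1)$. All $o(\cdot)$ terms below are uniform over instances and random choices.

*A rounded vector.* Fix an optimal vector $s$. Call $j$ *small* if $s_j<b_0$, *large* if $s_j>\theta S$, and *medium* otherwise. For a medium $j$, let $y_j=y_{j,k(j)}$ be the point of the shifted grid nearest to $s_j$ from below for K1, and from above for K2. Then $k(j)\in[-1,\bar k]$. The numbers $u_j=|\ln(y_j/s_j)|$ are independent and uniform on $0\le u<t$.

Let $M$ be the set of medium indices $j$ for which $(j,k(j))$ is not selected. Define a known vector $s'$ as follows.

- If $j$ is small, set $s'_j=0$ for K1 and $s'_j=b_0$ for K2.
- If $j\in M$, set $s'_j=0$ for K1 and $s'_j=y_{j,k(j)-m}=\theta y_j$ for K2.
- Otherwise, round $s_j$ to an evaluated point within a factor $e^\eta$, downwards for K1 and upwards for K2. Such a point is provided by Step 1 or Step 3.

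Since $nb_0=\theta S$ and $\eta,\theta\to0$,
$$\sum_js'_j=Z-\sum_{j\in M}s_j+o(Z).\tag{5}$$

For a medium $j$, define the non-random number
$$\rho_j=\frac{s_j}{h_j(s_j)}\ \text{ for K1},\qquad\rho_j=\frac{h_j(s_j)-h_j(\theta s_j)}{s_j}\ \text{ for K2}.$$
In K2 we have $y_{j,k(j)-m-1}\le\theta s_j\le\theta y_j$. Monotonicity of $h_j$ therefore gives, in both problems,
$$\sigma_{j,k(j)}\ge\rho_je^{-u_j}.\tag{6}$$
It also gives
$$\sum_jh_j(s'_j)\le B-\sum_{j\in M}\frac{s_j}{\rho_j}\ \text{ for K1},\qquad\sum_jh_j(s'_j)\ge C-\sum_{j\in M}\rho_js_j\ \text{ for K2}.\tag{7}$$

Suppose that no unselected pair has a positive score. By (6), $\rho_j=0$ for all $j\in M$, which in K1 means that $M$ is empty. Then $s'$ is feasible by (7) and has relative error $o(1)$ by (5). We assume the opposite from now on.

*Spare indices.* Let the largest score of an unselected pair be attained at level $\kappa$. Round this score up to an integer power $\lambda$ of $e^\eta$. For a medium $j$, put
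$$w_j=w_j(\lambda)=\ln\max\{1,\rho_j/\lambda\}.$$
By (6),
$$w_j\le u_j<t\qquad\text{for all }j\in M.\tag{8}$$

Every selected pair of level $\kappa$ has score at least $e^{-\eta}\lambda$. Since $n_\kappa<n$, the sum of $y_{i\kappa}$ over these pairs is at least $n_\kappa b_\kappa\ge T/\theta^2$.

Call $i$ *spare* if $(i,\kappa)$ is selected and $s'_i\le\theta e^{-t}y_{i\kappa}$. By (5), $\sum_is'_i\le2T$ for large $n$. Hence the selected pairs with non-spare indices contribute at most $2e^tT/\theta$ to the above sum. For large $n$, we obtain
$$\sum_{i\text{ spare}}y_{i\kappa}\ge e^{2t}Z,\qquad\text{while}\qquad\max_iy_{i\kappa}\le b_{\bar k+1}\le e^{2t}\theta S=o(Z).\tag{9}$$

*Exchange for* K1. Put $R=\sum_{j\in M}s_je^{-w_j}\le Z$. By (7), the vector $s'$ leaves at least $R/\lambda$ units of the budget unused. Raising a spare coordinate $s'_i$ to $y_{i\kappa}$ uses at most $e^\eta y_{i\kappa}/\lambda$ units and adds at least $(1-\theta)y_{i\kappa}$ to the objective.

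By (9), there is a set of spare indices whose values $y_{i\kappa}$ sum to between $e^{-\eta}R-o(Z)$ and $e^{-\eta}R$. Raising them gives a known feasible vector with value at least
$$Z-\sum_{j\in M}s_j+R-o(Z)=Z-\sum_{j\in M}s_j\varphi(w_j)-o(Z).$$

*Exchange for* K2. Put $R=\sum_{j\in M}s_je^{w_j}\le e^tZ$. By (7), the vector $s'$ falls short of $C$ by at most $\lambda R$. For a spare $i$ we have $s'_i\le y_{i,\kappa-m-1}$. Hence raising $s'_i$ to $y_{i\kappa}$ adds at least $e^{-\eta}\lambda y_{i\kappa}$ to the profit and at most $y_{i\kappa}$ to the objective.

By (9), there is a set of spare indices whose values $y_{i\kappa}$ sum to between $e^\eta R$ and $e^\eta R+o(Z)$. Raising them gives a known feasible vector with value at most
$$Z-\sum_{j\in M}s_j+R+o(Z)=Z+\sum_{j\in M}s_j\varphi(w_j)+o(Z).$$

*Concentration.* By (8), the absolute error in both problems is at most $\Delta(\lambda)+o(Z)$, where
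$$\Delta(\lambda)=\sum_{j\text{ medium}}s_j\,\varphi(w_j(\lambda))\,\mathbf 1\{w_j(\lambda)\le u_j\}.$$
The number $\lambda$ depends on the random shifts, so we bound $\Delta$ for all integer powers of $e^\eta$ simultaneously.

For a fixed power $\lambda$, the terms of $\Delta(\lambda)$ are independent. Term $j$ vanishes unless $0<w_j(\lambda)<t$. In that case its mean is $s_j\varphi(w_j)(1-w_j/t)\le\psi s_j$, and its variance is at most $\varphi(t)^2s_j^2\le\varphi(t)^2\theta Zs_j$. For each $j$, this case occurs for at most $m$ powers $\lambda$. Therefore,
$$\mathbb E\Delta(\lambda)\le\psi Z\ \text{ for every }\lambda,\qquad\sum_\lambda{\rm Var}\,\Delta(\lambda)\le m\varphi(t)^2\theta Z^2.$$
By Chebyshev's inequality and the union bound, the probability that $\Delta(\lambda)>(\psi+1/m)Z$ for some $\lambda$ is at most $m^3\varphi(t)^2e^{-mt}=o(1)$. Relation (4) and Lemma 2 complete the proof. □

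### 3.3 Large domains in problem K2

The initial search for K2 takes $O(n+n\log\log d_{\max})$ calls. We show that the second term cannot be removed, whatever the fixed $\varepsilon$. The proof represents both kinds of calls as walks in a tree, as Edmonds and Pruhs (2011) did for cake cutting.

**Theorem 5** *Let $n\ge2$, $L\ge1$ and $\Lambda>(1+\varepsilon)n$ be integers. Every randomized $\varepsilon$-approximation algorithm for* K2 *makes at least $(2n-3)L/18-n$ calls on some instance with $d_1=\dots=d_n=\Lambda^{2^L}$.*

**Proof** Take a complete binary tree of depth $L$, with leaves numbered $0,\dots,2^L-1$ from left to right. Give each inner node $v$ a bit $z(v)\in\{0,1\}$ and an *owner* $\omega(v)\in[1,n]$, all uniform and independent. Put $r_j(v)=2n(1-z(v))$ if $j=\omega(v)$, and $r_j(v)=n$ otherwise.

Let $\Gamma=2n+3$. Suppose that the path to leaf $k$ passes the inner nodes $v_1,\dots,v_L$ and leaves them in the directions $e_1,\dots,e_L\in\{0,1\}$, where 0 means left. Define
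$$g_j(k)=\sum_{i\in[1,L]}\big(r_j(v_i)+2e_i\big)\Gamma^{L-i}.$$
All digits are smaller than $\Gamma$. Hence $g_j$ is strictly increasing and $g_j(k)<\Gamma^L$.

Let $k^*$ be the leaf reached by following the bits $z(v)$ from the root. Since $\sum_j(r_j(v)+2z(v))=n^2+n$ for every $v$, we have $\sum_jg_j(k^*)=n(\Gamma^L-1)/2$. Set $f_j(0)=0$, $f_j(d_j)=1$,
$$f_j(x)=g_j(k)/\Gamma^L\ \text{ for }\Lambda^k\le x<\Lambda^{k+1},\qquad C=n(1-\Gamma^{-L})/2.$$
The explicit input does not depend on the random data.

We have $Z\le n\Lambda^{k^*}$, and every feasible $x$ has $\max_jx_j\ge\Lambda^{k^*}$. Therefore, every $\varepsilon$-approximate solution satisfies $\lfloor\log_\Lambda\max_jx_j\rfloor=k^*$.

A *walk of $j$* goes from the root to a leaf and reads $r_j(v)$ at each inner node $v$ before choosing a child. One walk of $j$ answers any call concerning $f_j$. For a value, it goes to the relevant leaf. For $f_j^{(-1)}(A)$, it compares the base-$\Gamma$ digits of $\lceil A\Gamma^L\rceil$ with $r_j(v)$ and $r_j(v)+2$ and follows the matching child. If neither matches, the answer is determined, and the walk is completed by going left.

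Suppose that the algorithm makes at most $Q$ calls. Fix its random bits so that it succeeds on the random instance with probability at least $2/3$. If the output indicates a leaf by the above formula, append one walk of each $j$ to this leaf.

Let $v^*_i$ be the $i$-th node on the path to $k^*$. Let $N_i$ count the walks that visit $v^*_i$ before the first visit by its owner, or all its visits if the owner never comes. Let $N'_i$ count those of them that continue to the child not leading to $k^*$. A walk leaves the path to $k^*$ at most once, so $\sum_iN'_i\le Q+n$.

Condition on $v^*_i=v$ and on the data of all other nodes. Until the owner visits $v$, the run does not depend on $z(v)$. Hence $\mathbb EN'_i=\mathbb EN_i/2$.

Now condition on $z(v)$ as well. Two different owners produce the same run until one of them first visits $v$. Thus, for each $r\ge0$, at most one choice of the owner results in a visit by the owner with $N_i=r$.

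Without any conditioning, the owner visits $v^*_i$ with probability at least $2/3$. It follows that $\Pr(N_i\ge r)\ge2/3-r/n$. By the trapezoid inequality for convex functions,
$$\mathbb EN_i\ge\sum_{r\ge1}\max\Big\{0,\frac23-\frac rn\Big\}\ge\frac{2n}9-\frac13.$$
Summing over $i$ gives $Q+n\ge(2n-3)L/18$. □

**Corollary 2** *For fixed $\varepsilon$, large $n$ and $D\ge n^2$, the optimal number of calls for* K2 *with $d_{\max}\le D$ is $\Theta(n\log n+n\log\log D)$, with or without randomization.*

**Proof** The upper bound is Theorem 3(a). Theorem 2 gives the lower bound $\Omega(n\log n)$. Theorem 5 with $\Lambda=\lfloor(1+\varepsilon)n\rfloor+1$ and $L=\lfloor\log_2\log_\Lambda D\rfloor$ gives $\Omega(n\log\log D)-O(n\log\log n)$, a bound that is trivial if $L=0$. The larger of the two bounds has the required order. □

## 4 Conclusions and suggestions for future research

For non-decreasing profit functions that are accessible only through values and minimum pseudo-inverses, we have proved the following.

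- For fixed $\varepsilon$, the optimal number of calls for K1 is $(c_{\rm det}(\varepsilon)+o(1))\,n\ln n$ without randomization and $(c_{\rm rand}(\varepsilon)+o(1))\,n\ln n$ with it.
- The same formulas, with $\varphi(w)=e^w-1$, hold for K2 on instances with $d_{\max}\le D$, where $D\ge n^2$ and $\log\log D=o(\log n)$. For any $D\ge n^2$, the order is $n\log n+n\log\log D$.
- For large $n$, the optimal number of calls for K1 is $\Theta(n\log n/\varepsilon)$, uniformly in $\varepsilon\le1/8$.
- For fixed $\varepsilon$, the $O(n^3\log n)$ running time of Gurevsky et al. (2023) for K1 can be lowered to $O(n\log n)$ and no further.
- Linear time is lost as soon as the functions have two convex pieces with unknown break points, even if any constant approximation ratio is accepted.

The randomized constant remains open when $\varepsilon$ decreases polynomially in $n$. Our lower bounds concern finding a solution, and it would also be interesting to determine the number of calls needed only to estimate the optimal value.

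## Appendix. Linear-time procedure for the multiple-choice knapsack problem

The procedure combines standard ideas and is included for completeness. At most one item is to be chosen from each class. Items heavier than the capacity are deleted.

The linear relaxation can be solved in linear time, with a solution that is fractional in at most one class (Dyer 1984; Zemel 1984). Dropping this class loses at most the largest item profit. Hence the better of the rounded solution and the best single item has a profit $P$ such that the optimum lies between $P$ and $2P$.

Fix $0<\gamma<1$. Call an item *large* if its profit $p$ exceeds $\gamma P$, and define its *type* as $\lfloor p/(\gamma^2P)\rfloor$. For each type, take the lightest large item of this type in every class. *Keep* the $\lceil2/\gamma^2\rceil$ lightest of these items, or all of them if there are fewer. This takes linear time, and the number of kept items depends only on $\gamma$.

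An optimal solution has fewer than $2/\gamma$ large items. Replace, one at a time, each of them that is not kept by a kept item of the same type and no greater weight. If its own class has no such item, then $\lceil2/\gamma^2\rceil$ other classes have one. One of these classes contributes at most $\gamma^2P$ to the current solution. We use that class and drop its current item, which is not large. Each replacement loses at most $2\gamma^2P$, so the total loss is at most $4\gamma P$.

The procedure enumerates all feasible sets of kept items. It completes each set by the rounded linear relaxation over the non-large items of the remaining classes, which loses at most a further $\gamma P$. The best solution found has relative error at most $5\gamma$, and the running time is linear for fixed $\gamma$.
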